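# Can Size Make Up for Height? An Exchange Rate for Word-of-Mouth Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In word-of-mouth estimation, a tree of recursive least-squares (RLS) estimators relays noisy estimates to a root, whose posterior becomes the next prior of every agent. The asymptotic learning exponent is known to depend on the tree only through its height. We instead fix an accuracy $q$, let the tree vary, and ask how many leaves it takes to pay for one more level. When estimates are relayed without rescaling, the tallest tree with $N$ leaves that learns to accuracy $q$ in $t$ rounds has height $\log_\lambda N+\log_2\log t+O(1)$. The exchange rate $\lambda$ is at least $1+4\varepsilon/q$, where $\varepsilon$ is the relay noise variance. It equals this number if and only if the number is an integer, and never exceeds it by more than 3.1%. We obtain the corresponding law for a whole family of rescalings, across which the required size changes from exponential to polynomial in the height. We also bound the learning time of every tree of bounded degree in terms of a bootstrap percolation process.

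## 1. Introduction

Tall organizations are usually wide. Every additional layer distorts the reports that cross it, but it also lets more reports be pooled. If the distortion were fixed, one could weigh it against the number of subordinates per agent and see which effect wins. When agents report estimates rather than data, however, the distortion depends on how much each agent knows beyond the common prior, and hence on the entire organization below. This paper asks at what rate, if any, the size of such a hierarchy can be traded against its height.

Trade-offs between branching and noise are classical. For broadcasting on trees they give the Kesten–Stigum threshold (Kesten and Stigum, 1966; Evans et al., 2000), which algorithms with noisy or finite messages fail to attain (Jain et al., 2019). Related thresholds govern the number of independent word-of-mouth chains that a learner needs (Jackson et al., 2026) and the behavior of deep majority trees (Liu et al., 2026). In organization theory, a loss of control at each level limits the size of a firm (Williamson, 1967), and optimal spans of control have been derived from wage and delay costs (Keren and Levhari, 1979). In these models the loss or cost per level is part of the specification. Here it is produced by the estimators. Moreover, a relay raises a weak signal-to-noise ratio to a power of at least two, so no threshold can be found by linearizing at zero information.

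Our model comes from social learning. Vives (1993) found that precision grows as $t^{1/3}$ when agents learn from noisy actions. Krishnamurthy and Rojas (2024) obtained the exponent $1/(2^{d+1}-1)$ for a chain of $d$ relays, and Da Col et al. (2025) studied chains that track a moving state. Our starting point is the work of Da Col and Rojas (2026), who treated trees and vector states. They proved that the error covariance is of order $t^{-\beta}$, where $\beta$ depends only on the height $d$ and on a normalization parameter $\eta\in[0,1]$. Size enters only their constants. Since $\beta$ is exponentially small in $d$, those constants decide what a tall tree can do on any horizon that is not doubly exponential in $d$.

We give bounds that are uniform over trees, and obtain three results.

1. We determine the largest height compatible with a given size and learning time. The error is $O(1)$ for $\eta\ge1/2$, where the necessary size is exponential in the height. For $\eta<1/2$ the necessary size is polynomial, and we find its leading constant.
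2. For $\eta>1/2$ we show that the exchange rate is at least an explicit number $\Lambda$, with equality exactly when $\Lambda$ is an integer. In that case the smallest hierarchies are, in a precise sense, pyramids with $\Lambda$ subordinates per agent.
3. For $\eta=1$ and at most $b$ children per agent, height alone governs the learning time when $q<4\varepsilon/(b-1)$. This threshold is sharp if the leaves are sufficiently precise. Beyond it, we bound the learning time in terms of a reduced height.

Section 2 fixes notation and Section 3 states the problem. Section 4 reduces it to a scalar recursion and describes the optimal trees. Section 5 contains the main theorems, Section 6 illustrates them, and Section 7 concludes. All proofs are in the Appendix.

## 2. Preliminaries

*Basic notation:* Vectors and matrices are in boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the Löwner order. Logarithms without a subscript are natural, and $f^{\circ k}$ is the $k$-th iterate of $f$. Constants, including those in $O(\cdot)$, may depend on the parameters $q,\eta,\varepsilon,\varepsilon_0,\mathbf P_0$ introduced below. They never depend on the tree, its size, its height, or time.

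*Rooted trees:* All trees are finite and have at least one edge. The *level* of a vertex is its distance from the root $r$. The *size* $N$ of a tree is its number of leaves, and its *height* $d$ is the smallest level of a leaf. A tree is *uniform* if all its leaves have the same level. A *broom* is a tree whose leaves all have the same parent.

*Fekete's lemma:* If $a_{k+l}\le a_ka_l$ for a positive sequence, then $a_k^{1/k}\to\inf_k a_k^{1/k}$. If $a_{k+l}\ge a_ka_l$, the limit is the supremum.

## 3. Problem Formulation

Let $\mathbf x\in\mathbb R^n$ be a random state with known mean and covariance $\mathbf P_0\succ\mathbf 0$. The signal in round $t\in\mathbb N$ is $\mathbf c_t^\top\mathbf x$. The following two assumptions hold throughout.

**Assumption 1 (Bounded regressors).** The regressors are deterministic, and $0<\|\mathbf c_t\|\le1$ for all $t$. △

### 3.1 Network Structure

The agents are the vertices of a rooted tree, and $\mathcal C_i$ is the set of children of agent $i$. Each leaf observes the signal. Every other agent observes one message from each child. All observations carry additive noise.

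**Assumption 2 (Noise).** The noise terms have zero mean and are uncorrelated with one another and with $\mathbf x$. Their variance is $\varepsilon_0>0$ at the leaves and $\varepsilon>0$ on the edges. △

### 3.2 Word-of-Mouth Estimation

We use the protocol of Da Col and Rojas (2026). All agents begin round $t$ with the same estimate and error covariance $\mathbf P_{t-1}$, so that the prediction variance of the signal is
$$q_t:=\mathbf c_t^\top\mathbf P_{t-1}\mathbf c_t .$$
Agent $i$ forms an unbiased measurement of the signal, with noise variance $\varphi^i$, and computes the RLS update $\widehat{\mathbf x}^i_t$. It then sends $(\varphi^i)^{\eta-1}\mathbf c_t^\top\widehat{\mathbf x}^i_t$ to its parent. For $\eta=1$ the message is simply its estimate of the signal.

The message is an affine function of the measurement, with known offset and slope $(\varphi^i)^{\eta-1}q_t/(q_t+\varphi^i)$. The parent inverts this function for each child and averages the results with inverse-variance weights. Hence $\varphi^i=\varphi^i(q_t)$, where $\varphi^i(q)=\varepsilon_0$ at a leaf and otherwise
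$$
\frac1{\varphi^i(q)}=\sum_{j\in\mathcal C_i}\Big[\varphi^j(q)+\varepsilon\,\varphi^j(q)^{2-2\eta}\Big(1+\frac{\varphi^j(q)}{q}\Big)^2\Big]^{-1}. \tag{1}
$$
The update of the root becomes the next common prior, with error covariance given by
$$
\mathbf P_t^{-1}=\mathbf P_{t-1}^{-1}+\frac{\mathbf c_t\mathbf c_t^\top}{\varphi^r(q_t)}. \tag{2}
$$
Equations (1) and (2) are established in Da Col and Rojas (2026, Propositions 1 and 2). They are all that we use from that paper.

### 3.3 Problem Statement

Fix an accuracy $q$ with $0<q<\|\mathbf P_0\|$. The *learning time* of a tree is
$$
T:=\sup\ \#\{t\in\mathbb N: q_t\ge q\},
$$
where the supremum is over all regressor sequences satisfying Assumption 1. It is the worst-case number of rounds in which the network cannot yet predict the signal with variance below $q$. Counts of this kind are standard in sequential learning (Russo and Van Roy, 2013) and require no excitation condition. Our goal is to determine
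$$
H(N,t):=\text{the largest height of a tree with at most $N$ leaves and } T\le t,
$$
and to understand which trees make good use of their size.

## 4. Structural Results

### 4.1 Signal-to-Noise Formulation

Call $g_i:=q/\varphi^i(q)$ the *ratio* of agent $i$. It compares the precision of the agent's measurement with that of a prior of variance $q$. Put
$$
g_0:=q/\varepsilon_0,\qquad \gamma:=4-2\eta,\qquad \sigma:=\varepsilon q^{1-2\eta}.
$$
Every leaf has ratio $g_0$, and (1) becomes
$$
g_i=\sum_{j\in\mathcal C_i}h(g_j),\qquad h(g):=\frac{g}{m(g)},\qquad m(g):=1+\sigma g^{1-\gamma}(1+g)^2. \tag{3}
$$
Thus a relay divides a ratio $g$ by the *loss* $m(g)$. The ratio of the root determines the learning time up to constants.

**Proposition 1.** For every tree:

(i) $\displaystyle \frac{\log(\|\mathbf P_0\|/q)}{g_r}\le T\le\frac{\operatorname{tr}(\mathbf P_0)}{q}\Big(1+\frac1{g_r}\Big)$.

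(ii) For every regressor sequence, if $\mathbf P_s\preceq q\mathbf I$, then $\mathbf P_{s+k}\succeq(1+g_r)^{-k}\mathbf P_s$ for all $k\ge0$. △

The lower bound in (i) is obtained with strongly persistently exciting regressors, whose excitation constants do not depend on the tree. Other sequences may jump across the accuracy $q$ in a single round. By (ii), no sequence makes appreciable further progress in much fewer than $1/g_r$ rounds once that accuracy is reached in all directions.

**Lemma 1.** The map $h$ is strictly increasing and satisfies $h(g)<g$. Moreover,
$$
h(g)\le g^\gamma/\sigma\quad(g>0),\qquad h(g)\ge g^\gamma/(1+4\sigma)\quad(0<g\le1). \tag{4}
$$
If $\eta\le1/2$, then $m$ is strictly decreasing, and we set $g_\star:=\infty$. If $\eta>1/2$, then $m$ is strictly decreasing on $(0,g_\star]$ and strictly increasing on $[g_\star,\infty)$, where
$$
g_\star:=\frac{3-2\eta}{2\eta-1},\qquad
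\Lambda:=m(g_\star)=1+\frac{4\varepsilon q^{1-2\eta}}{(3-2\eta)^{3-2\eta}(2\eta-1)^{2\eta-1}}. \tag{5}
$$
In particular, $g_\star=1$ and $\Lambda=1+4\varepsilon/q$ for $\eta=1$. △

**Remark 1 (Matching).** For $\eta=1$, a poorly informed agent mostly repeats the prior, while a well-informed agent has more to say than one noisy edge can carry. The loss is smallest when the measurement and the prior are equally precise. △

### 4.2 Optimal Trees

A tree is *optimal* if it maximizes $g_r$ among all trees of the same size and height. Define $\bar h(g):=g/m(\min\{g,g_\star\})$.

**Proposition 2.** Let $N,d\in\mathbb N$.

(i) An optimal tree of size $N$ and height $d$ exists, and every optimal tree is uniform.

(ii) Every tree of size $N$ and height $d$ satisfies $g_r\le\bar h^{\circ(d-1)}(Nh(g_0))$. The broom attains this bound if $Nh(g_0)\le g_\star$. In particular, brooms are optimal whenever $\eta\le1/2$.

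(iii) Let $\eta>1/2$, and put
$$g_-:=\min\{g_0,g_\star/2\},\qquad g_+:=\max\{g_0,2g_\star\Lambda/(\Lambda-1)\}.$$
In an optimal tree, every agent has at most one child with ratio below $g_-$, and every agent other than the root has ratio at most $g_+$. △

For $\eta>1/2$, no agent below the root of an optimal tree has more than $1+g_+/h(g_-)$ children. A bounded span of control thus appears although the model charges nothing for having many children.

## 5. Scaling Analysis

Let $N_d$ be the smallest size of a tree of height $d$ with $g_r\ge g_0$, that is, whose root is as well informed as a single leaf.

**Lemma 2.** Let $\eta>1/2$. There are constants $\lambda\ge\Lambda$ and $C$ such that $\lambda^d\le N_d\le C\lambda^d$ for all $d\in\mathbb N$. △

We call $\lambda$ the *exchange rate*. Our main result shows that size and time contribute additively to the height that a hierarchy can afford.

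**Theorem 1.** There is a constant $t_0$ such that, for all $N\in\mathbb N$ and $t\ge t_0$,
$$
H(N,t)=\log_\gamma\log t+
\begin{cases}
\log_\lambda N+O(1), & \eta>1/2,\\[1mm]
\log_{1+\varepsilon}N+O(1), & \eta=1/2,\\[1mm]
\dfrac{(h(g_0)N)^{1-2\eta}}{(1-2\eta)\,\sigma}+O(\log 2N), & \eta<1/2.
\end{cases}
$$
△

For $\eta=1$, and up to a bounded number of levels overall, each level is paid for either by squaring the time or by multiplying the size by $\lambda$. The proof spends size at the bottom of the tree and time on a path at the top. For fixed $N$ the theorem agrees with Da Col and Rojas (2026), whose exponent $\beta$ is of order $\gamma^{-d}$.

It remains to evaluate $\lambda$. The bound $\lambda\ge\Lambda$ can be tight only if most agents work near $g_\star$. To quantify this, define weights by $\mu_r:=1$ and $\mu_j:=\mu_i\,h(g_j)/g_i$ for $j\in\mathcal C_i$. Then $\mu_j$ is the coefficient of the measurement of $j$ in that of the root, and the weights on each level of a uniform tree sum to one.

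Given $\nu>0$, call agent $i$ *tuned* if $|g_i-g_\star|\le\nu$. Call it *regular* if it is tuned and its tuned children contribute at least $(1-\nu)g_i$ to the sum in (3).

**Proposition 3.** Let $\eta>1/2$, and let $\nu$ be sufficiently small. Then every regular agent has exactly $\Lambda$ tuned children. Moreover, there is a constant $C_\nu$ such that, in every uniform tree with $g_r\ge g_0$, the agents on levels $1,\dots,d-1$ that are not regular have total weight at most $C_\nu\log(N/\Lambda^d)$. △

**Theorem 2.** Let $\eta>1/2$ and $R:=\min\{2,\Lambda/(\Lambda-1)\}$. Then
$$
1\le\frac{\lambda-1}{\Lambda-1}\le\exp\Big(\frac{(\log R)^2}{16}\Big)<1.031 .
$$
Furthermore, $\lambda=\Lambda$ if and only if $\Lambda$ is an integer. △

In particular, $\lambda-\Lambda\to0$ as $q\to0$. When $\Lambda$ is an integer, Lemma 2 and Proposition 3 also describe the optimal trees of size $N_d$. Their intermediate levels have total weight $d-1$, and all but $O(1)$ of it sits on agents with exactly $\Lambda$ tuned children.

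We now restrict the number of children.

**Corollary 1.** Let $\eta=1$, let $b\ge2$ be an integer, and put $q_b:=4\varepsilon/(b-1)$. Constants may also depend on $b$.

(i) If $q\ge\max\{q_b,\varepsilon_0\}$, the complete $b$-ary tree of any height has $T\le2\operatorname{tr}(\mathbf P_0)/q$.

(ii) If $q<q_b$, every tree of height $d$ with at most $b$ children per agent satisfies $\log_2\log(T+2)=d+O(1)$.

(iii) If $q<q_b$, every tree of height $d$ and size at most $b^d$, whatever its degrees, satisfies $\log_2\log(T+2)\ge(1-\log_\Lambda b)\,d-O(1)$. △

For $\varepsilon_0\le q_b$, the learning time of the $b$-ary tree therefore jumps at $q_b$ from bounded to doubly exponential in the height. No other tree of the same size and height has a lower threshold.

Above this threshold, the position of the branchings matters. For an integer $L\ge0$, define the *reduced height* $\delta_i^L$ recursively. Set $\delta^L_i:=0$ if $i$ is a leaf or has at least two children $j$ with $\delta_j^L<L$. Otherwise set
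$$\delta_i^L:=1+\min_{j\in\mathcal C_i}\delta_j^L .$$
Thus $\delta_r^0$ is the height. For $L>0$, the count of relays restarts whenever two reports with small counts meet. This is a finite-range variant of two-neighbor bootstrap percolation, which was studied on trees by Balogh et al. (2006).

**Theorem 3.** Let $\eta=1$, $q\ge\varepsilon_0$, and $b\in\mathbb N$, and put
$$
L_-:=\Big\lfloor\frac{q}{6\varepsilon}\Big\rfloor,\qquad L_+:=\Big\lceil\frac{3q}{\varepsilon}+3\log(6b)\Big\rceil .
$$
Every tree with at most $b$ children per agent satisfies
$$
\delta_r^{L_+}-O(1)\le\log_2\log(T+2)\le\delta_r^{L_-}+O(1),
$$
where the constants may also depend on $b$. △

A tree that branches at least once every $L_-\ge1$ levels thus has bounded learning time at every height. Conversely, suppose that every agent on levels $k,\dots,k+L_+-1$ of a uniform tree has a single child. Then $\delta_r^{L_+}\ge k$, so the learning time is at least doubly exponential in $k$, even if all the other non-leaf agents have $b$ children.

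## 6. Numerical Examples

Let $\eta=1$ and $q=\varepsilon=\varepsilon_0=1$, so that $\lambda=\Lambda=5$. On the complete $b$-ary tree, (3) says that $u=1/g$ evolves from level to level as $u\mapsto(u^2+3u+1)/b$, starting from $u=1$ at the leaves. By Proposition 1, the value of $u$ at the root gives the order of the learning time.

**Table 1.** Values of $1/g_r$ for complete $b$-ary trees.

| $b$ | $d=4$ | $d=8$ | $d=12$ |
|---|---|---|---|
| 1 | $3.3\cdot10^{6}$ | $1.7\cdot10^{104}$ | $3.2\cdot10^{1667}$ |
| 2 | $8.1\cdot10^{2}$ | $1.1\cdot10^{42}$ | $9.5\cdot10^{667}$ |
| 4 | $2.8$ | $1.7\cdot10^{2}$ | $4.0\cdot10^{26}$ |
| 5 | $1$ | $1$ | $1$ |

### 6.1 Results

All trees in a column of Table 1 have the same asymptotic exponent, which is $\beta=1/8191$ for $d=12$. Their learning times nevertheless separate sharply between $b=4$ and $b=5$, as in Corollary 1.

Shape matters as well. A 5-ary tree of height 10, extended upward by a path with two edges, has height 12 and fewer leaves than the 4-ary tree of that height. Yet it has $1/g_r=41$, and it is optimal by Proposition 2(ii). The broom of the same size and height has $1/g_r>10^{416}$. For $\eta=0$, by contrast, a broom of height 12 with only 100 leaves has $1/g_r\approx0.12$.

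### 6.2 Discussion

The best normalization depends on which resource is plentiful. For fixed size and large time, Theorem 1 favors $\eta=1$, as does the asymptotic exponent. For fixed time and large size, it favors $\eta=0$. The latter advantage has costs that the model does not count: one agent listens to all the leaves, and the gains $(\varphi^i)^{\eta-1}$ grow with $N$.

Two gaps remain in our results. When $\Lambda$ is not an integer, we bound $\lambda$ but have no formula for it. Also, the two sides of Theorem 3 use different values of $L$, and for some trees the corresponding reduced heights are far apart.

## 7. Conclusions

At any fixed accuracy, size can make up for height. Without rescaling, one level costs a factor close to $1+4\varepsilon/q$ in size. This factor diverges as $q\to0$, which reconciles our results with an asymptotic exponent that ignores size. It would be interesting to know how the trade-off changes when an agent may report to several superiors.

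## Appendix

**Proof of Proposition 1.** The bracket in (1) is increasing in $\varphi^j$ and decreasing in $q$. By induction from the leaves, $\varphi^r$ is a nonincreasing function. Hence $q_t/\varphi^r(q_t)$ is at least $g_r$ when $q_t\ge q$, and at most $g_r$ when $q_t\le q$.

*Upper bound in (i).* Assumption 1 and the Cauchy–Schwarz inequality give $\|\mathbf P_{t-1}\mathbf c_t\|\ge q_t$. Applying the matrix inversion lemma to (2), we get
$$
\operatorname{tr}(\mathbf P_{t-1})-\operatorname{tr}(\mathbf P_t)=\frac{\|\mathbf P_{t-1}\mathbf c_t\|^2}{q_t+\varphi^r(q_t)}\ge\frac{q_t}{1+\varphi^r(q_t)/q_t}.
$$
The right side is positive, and it is at least $q/(1+1/g_r)$ whenever $q_t\ge q$. Summing over $t$ proves the bound.

*Lower bound in (i).* Cycle through an orthonormal eigenbasis of $\mathbf P_0$. When it is the turn of $\boldsymbol\xi$, let $p:=\boldsymbol\xi^\top\mathbf P_{t-1}\boldsymbol\xi$ and $\mathbf c_t:=\min\{1,\sqrt{q/p}\}\,\boldsymbol\xi$. Then $q/\|\mathbf P_0\|\le\|\mathbf c_t\|^2\le1$, and the covariance stays diagonal in this basis. If $p\ge q$, then $q_t=q$, and (2) divides $p$ by $1+g_r$. The top eigenvector alone therefore contributes
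$$
1+\Big\lfloor\frac{\log(\|\mathbf P_0\|/q)}{\log(1+g_r)}\Big\rfloor\ge\frac{\log(\|\mathbf P_0\|/q)}{g_r}
$$
rounds with $q_t\ge q$.

*Part (ii).* For $t>s$ we have $q_t\le q$. Since $\mathbf c_t\mathbf c_t^\top\preceq q_t\mathbf P_{t-1}^{-1}$, equation (2) gives $\mathbf P_t^{-1}\preceq(1+g_r)\mathbf P_{t-1}^{-1}$. ∎

**Proof of Lemma 1.** Since $\gamma\ge2$, the function $1/h(g)=1/g+\sigma(g^{-\gamma/2}+g^{1-\gamma/2})^2$ is strictly decreasing and exceeds $1/g$. The bounds (4) follow from $h(g)=g^\gamma/(g^{\gamma-1}+\sigma(1+g)^2)$. Put $\psi(y):=\log(m(e^y)-1)$. Then
$$
\psi'(y)=1-\gamma+\frac{2e^y}{1+e^y},\qquad 0<\psi''(y)=\frac{2e^y}{(1+e^y)^2}\le\frac12. \tag{6}
$$
If $\gamma\ge3$, then $\psi'<0$ everywhere. Otherwise $\psi'$ vanishes exactly at $e^y=(\gamma-1)/(3-\gamma)$, and substitution gives (5). ∎

**Three elementary facts.** The remaining proofs use the following consequences of (3) and Lemma 1.

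*Fusing.* Increasing the ratio of any agent strictly increases $g_r$. To *fuse* several non-leaf agents with disjoint subtrees is to replace them by one agent having all their children. Its ratio is the sum of theirs. We fuse trees by fusing their roots.

*Level sums.* In a uniform tree of height $d$, let $S_k$ be the sum of the ratios on level $k$. For $1\le k\le d$, the sum of $h(g_j)$ over level $k$ equals $S_{k-1}$. Each such $g_j$ is at most $S_k$, so $m(g_j)\ge m(\min\{S_k,g_\star\})$. Together with (4), this gives
$$
S_{k-1}\le\bar h(S_k),\qquad S_{k-1}\le S_k^\gamma/\sigma,\qquad\text{and, if }\eta>1/2,\quad S_{k-1}\le S_k/\Lambda. \tag{7}
$$

*Paths.* Put $\rho:=(1+4\sigma)^{1/(\gamma-1)}>1$. By (4), $h(g)/\rho\ge(g/\rho)^\gamma$ for $g\le1$. Hence, if some agent on level $k$ has ratio at least $a\in(0,1]$, then
$$
g_r\ge h^{\circ k}(a)\ge(a/\rho)^{\gamma^k}. \tag{8}
$$

**Proof of Proposition 2.** *Part (i).* Let $\ell_i$ be the number of leaves in the subtree of $i$. By induction, $h(g_i)\le\ell_ih(g_0)$. The inequality is strict unless $i$ is a leaf, because $h(g_i)<g_i=\sum_{j\in\mathcal C_i}h(g_j)$.

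Suppose that an agent $i$ on level $d$ is not a leaf. Replace its subtree by $\ell_i$ leaves attached to its parent. This preserves size and height and strictly increases $g_r$. Repeating the step yields a uniform tree. There are only finitely many uniform trees of given size and height, so (i) follows.

*Part (ii).* By (i), we may assume that the tree is uniform. Then $S_{d-1}=Nh(g_0)$, and the bound follows from (7) because $\bar h$ is increasing. The broom has $g_r=h^{\circ(d-1)}(Nh(g_0))$, and $h=\bar h$ up to $g_\star$.

*Part (iii).* Two siblings with ratios $u,v<g_-$ are not leaves, and $u+v<g_\star$. Since $m$ strictly decreases up to $g_\star$, we have $h(u+v)>h(u)+h(v)$. Fusing them would increase $g_r$, so an optimal tree has no such pair.

We prove $g_i\le g_+$ for $i\ne r$ by induction from the leaves, where it is clear. Let $i\neq r$ be a non-leaf agent, and put $M:=\max_{j\in\mathcal C_i}h(g_j)$. The induction hypothesis gives $M\le g_+/\Lambda$.

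Suppose that $g_i\ge2g_\star+M$. Collect children of $i$ until their total contribution $u$ first reaches $g_\star$. Then $u<g_\star+M$, so the other children contribute $v>g_\star$. Since $m$ strictly increases beyond $g_\star$, we have $h(u)+h(v)>h(u+v)$. Splitting $i$ into two siblings, one for each group, would increase $g_r$. This contradicts optimality. Hence $g_i<2g_\star+g_+/\Lambda\le g_+$. ∎

**Proof of Lemma 2.** Fusing sufficiently many paths shows that $N_d$ is finite. By Proposition 2(i), it is attained by a uniform tree. For that tree, (7) gives $N_dg_0=S_d\ge\Lambda^dg_0$, so $N_d\ge\Lambda^d$.

*Submultiplicativity.* Replace each leaf of this tree by the root of a copy of a tree attaining $N_{d'}$. No ratio decreases, so $N_{d+d'}\le N_dN_{d'}$. By Fekete's lemma, $\lambda:=\lim_d N_d^{1/d}\ge\Lambda$ exists and $N_d\ge\lambda^d$.

*Supermultiplicativity up to a constant.* Take an optimal tree of size $N_{d+d'}$ and height $d+d'$, and let $w_k$ be its number of agents on level $k$. At most $S_k/g_-$ of these have ratio at least $g_-$. By Proposition 2(iii), at most $w_{k-1}$ have a smaller ratio. Hence $w_k\le w_{k-1}+S_k/g_-$. Also $w_0=1\le S_0/g_-$, because $S_0\ge g_0$. Using (7),
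$$
w_d\le\sum_{k=0}^d\frac{S_k}{g_-}\le\frac{\Lambda}{(\Lambda-1)g_-}\,S_d. \tag{9}
$$

We now bound the parts of the tree above and below level $d$. For the upper part, replace each agent on level $d$, with its subtree, by $K:=\lceil h(g_+)/h(g_0)\rceil$ leaves. By Proposition 2(iii), this does not decrease $g_r$. The new tree has height $d$, so $N_d\le Kw_d$.

For the lower part, collect the agents on level $d$ of the original tree greedily into groups whose ratios sum to a value in $[g_0,g_0+g_+)$, leaving a remainder with sum below $g_0$. As $S_d\ge S_0\ge g_0$, the number $J$ of groups is at least one. Therefore $S_d\le J(2g_0+g_+)$. Fusing a group gives a tree of height $d'$ with root ratio at least $g_0$. Different groups use different leaves, so $N_{d+d'}\ge JN_{d'}$.

Combining these bounds with (9), we obtain
$$
N_dN_{d'}\le C\,N_{d+d'},\qquad C:=\frac{K\Lambda(2g_0+g_+)}{(\Lambda-1)g_-}.
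$$
Thus $N_d/C$ is supermultiplicative, and Fekete's lemma gives $N_d/C\le\lambda^d$. ∎

**Proof of Theorem 1.** Put $\kappa:=\sigma^{1/(\gamma-1)}$ and $a:=\min\{1,h(g_0),\kappa/e\}$. Let $D=D(N)$ be the largest height of a tree with at most $N$ leaves and $g_r\ge a$. A single edge shows that $D\ge1$. The map $\bar h$ is continuous and $\bar h(g)<g$, so its iterates tend to zero, and $D$ is finite by Proposition 2(ii). We first prove that
$$
H(N,t)=D(N)+\log_\gamma\log t+O(1). \tag{10}
$$

*Upper bound.* Let $t\ge3$, and consider a tree of height $d$ with at most $N$ leaves and $T\le t$. If $d\le D$, there is nothing to prove. Otherwise put $k:=d-D-1\ge0$. Proposition 1 gives $g_r\ge\log(\|\mathbf P_0\|/q)/t$. This inequality persists when we pass to an optimal, hence uniform, tree of the same size and height.

Fusing all agents on level $k$ gives a tree of height $D+1$ with root ratio $S_k$. By the definition of $D$, we have $S_k<a\le\kappa/e$. The second inequality in (7) reads $S_{l-1}/\kappa\le(S_l/\kappa)^\gamma$. Consequently,
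$$
\log(\|\mathbf P_0\|/q)/t\le g_r\le\kappa\exp(-\gamma^k),
$$
so $k\le\log_\gamma\log t+O(1)$.

*Lower bound.* Extend a tree attaining $D$ upward by a path with $k$ edges. By (8) and Proposition 1, the result satisfies $T\le B\exp(A\gamma^k)$, where $A:=\log(\rho/a)$ and $B:=2\operatorname{tr}(\mathbf P_0)/q$. For $t\ge t_0:=\max\{3,B^2,e^{2A}\}$, the choice $k:=\lfloor\log_\gamma((\log t)/(2A))\rfloor\ge0$ gives $T\le t$. This proves (10), and it remains to evaluate $D$.

*The case $\eta>1/2$.* If $N\ge C\lambda^d$, then $N\ge N_d$ by Lemma 2, and $D\ge d$ because $g_0>a$. Conversely, fusing $\lceil g_0/a\rceil$ copies of a tree attaining $D$ shows that $\lceil g_0/a\rceil N\ge N_D\ge\lambda^D$. Hence $D=\log_\lambda N+O(1)$.

For $\eta\le1/2$, brooms are optimal. With $v_1:=Nh(g_0)$ and $v_{k+1}:=h(v_k)$, we then have $v_D\ge a$ and $h(a)\le v_{D+1}<a$.

*The case $\eta=1/2$.* Here $m(v)=1+\varepsilon(1+1/v)^2$. For $k\le D$, it follows that
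$$
\log v_k-\log v_{k+1}=\log(1+\varepsilon)+O(1/v_k),\qquad v_k\ge a(1+\varepsilon)^{D-k}.
$$
The error terms have a bounded sum. Telescoping gives $\log N=D\log(1+\varepsilon)+O(1)$.

*The case $\eta<1/2$.* Put $\theta:=1-2\eta\in(0,1]$, so that $m(v)=1+\sigma v^{-\theta}(1+1/v)^2$. Uniformly for $v\ge a$,
$$
v^\theta-h(v)^\theta=v^\theta\big(1-m(v)^{-\theta}\big)=\theta\sigma+O(v^{-\theta}). \tag{11}
$$
The left side is positive and continuous, and it has a positive limit at infinity. It is therefore at least some $\omega>0$ on $[a,\infty)$. Hence $v_k^\theta\ge\omega(D+1-k)$ for $k\le D$, and in particular $D=O(N^\theta)$. Summing (11) over $v_1,\dots,v_D$ gives
$$
(Nh(g_0))^\theta=\theta\sigma D+O(1+\log D)=\theta\sigma D+O(\log2N).
$$
Substituting the three values of $D$ into (10) completes the proof. ∎

**Proof of Proposition 3.** If a regular agent has $k$ tuned children, then
$$
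\frac{(1-\nu)(g_\star-\nu)}{h(g_\star+\nu)}\le k\le\frac{g_\star+\nu}{h(g_\star-\nu)}.
$$
Both ends tend to $g_\star/h(g_\star)=\Lambda$ as $\nu\to0$. For small $\nu$, the interval contains no integer other than possibly $\Lambda$. This proves the first claim.

The second claim follows from an entropy bound, as in the classical converse for prefix codes. The weight of a leaf $i$ telescopes to $\mu_i=(g_0/g_r)\prod_j m(g_j)^{-1}$, where $j$ runs over the path from $i$ to the root, excluding the root. The leaf weights form a probability vector, whose entropy is at most $\log N$. The weight of any agent is the sum of the weights of the leaves in its subtree. Since $g_r\ge g_0$, we get
$$
\log N\ge\sum_{j\ne r}\mu_j\log m(g_j)=d\log\Lambda+\sum_{j\ne r}\mu_j\log\frac{m(g_j)}{\Lambda}.
$$
By Lemma 1, the last logarithm is always nonnegative, and it is at least some $\omega_\nu>0$ if $j$ is not tuned. The untuned agents below the root therefore have total weight $W\le\omega_\nu^{-1}\log(N/\Lambda^d)$.

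A non-leaf agent that is tuned but not regular passes at least a fraction $\nu$ of its weight to untuned children. Such agents have total weight at most $W/\nu$. The claim follows with $C_\nu:=(1+1/\nu)/\omega_\nu$. ∎

**Proof of Theorem 2.** The lower bound is part of Lemma 2.

*Upper bound.* Put $u:=g_\star R^{-1/2}$, and define
$$
v_0:=g_0,\qquad b_k:=\lceil u/h(v_k)\rceil,\qquad v_{k+1}:=b_kh(v_k).
$$
Then $u\le v_{k+1}\le u+v_k/\Lambda$. Distinguishing the cases $h(v_k)\ge u$ and $h(v_k)<u$ also gives $v_{k+1}\le\max\{v_k/\Lambda,2u\}$. Hence the sequence is bounded, and all its limit points lie in $I:=[u,Ru]$.

Consider the uniform tree of height $d$ in which the agents $k+1$ edges above the leaves have $b_k$ children. Its root ratio is $v_d\ge u$, and its size is
$$
\prod_{k=0}^{d-1}b_k=\frac{v_d}{g_0}\prod_{k=0}^{d-1}m(v_k).
$$
Fusing $\lceil g_0/u\rceil$ copies bounds $N_d$ from above. Taking $d$-th roots gives $\lambda\le\max_I m$. For $g\in I$ we have $|\log(g/g_\star)|\le(\log R)/2$. By (6) and Taylor's theorem,
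$$
\log\frac{m(g)-1}{\Lambda-1}\le\frac14\Big(\log\frac g{g_\star}\Big)^2\le\frac{(\log R)^2}{16}\le\frac{(\log2)^2}{16}<\log1.031 .
$$

*Equality.* Suppose that $\Lambda$ is an integer. Build a uniform tree in which each parent of leaves has $\lceil g_\star/h(g_0)\rceil$ children and each higher agent has $\Lambda$ children. Since $\Lambda h(g_\star)=g_\star$, every non-leaf agent has ratio at least $g_\star$. Fusing $\lceil g_0/g_\star\rceil$ copies gives $N_d=O(\Lambda^d)$, so $\lambda=\Lambda$.

If $\Lambda$ is not an integer, then by Proposition 3 no agent is regular for small $\nu$. Applied to a uniform tree attaining $N_d$, the same proposition gives $d-1\le C_\nu\log(N_d/\Lambda^d)$. Hence $\lambda\ge\Lambda e^{1/C_\nu}>\Lambda$. ∎

**Proof of Corollary 1.** Note that $q\ge q_b$ is equivalent to $\Lambda\le b$.

*Part (i).* We have $g_0\ge1$ and $bh(1)=b/\Lambda\ge1$. By induction all ratios are at least one, and Proposition 1 applies.

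*Part (ii).* Every non-leaf agent satisfies
$$
g_i\le\frac b\Lambda\max_{j\in\mathcal C_i}g_j,\qquad \frac{bg_i}{\sigma}\le\max_{j\in\mathcal C_i}\Big(\frac{bg_j}{\sigma}\Big)^2 .
$$
As $b<\Lambda$, the first inequality gives $g_i\le g_0(b/\Lambda)^{\delta_i^0}$ by induction. Choose a constant $k_0$ with $(bg_0/\sigma)(b/\Lambda)^{k_0}\le1/e$. If $d\ge k_0$, then $bg_i/\sigma\le1/e$ throughout level $d-k_0$. The second inequality now yields $bg_r/\sigma\le\exp(-2^{d-k_0})$. In the other direction, (8) applied to a leaf on level $d$ gives $\log(1/g_r)\le O(2^d)$. Proposition 1 turns these two bounds into the claim.

*Part (iii).* Apply Theorem 1 with $N=b^d$ and $t=\max\{T,t_0\}$, and use $\lambda\ge\Lambda$. ∎

**Proof of Theorem 3.** Here $\sigma=\varepsilon/q$. Put $z(g):=g/(1+g)$ and $z_i:=z(g_i)$. A direct calculation from (3) gives
$$
z(h(g_j))=\frac{z_j^2}{z_j+\sigma}=z_j-\frac{\sigma z_j}{z_j+\sigma}. \tag{12}
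$$

*Upper bound.* Let $L=L_-$. We show by induction that $z_i\ge1/2-\sigma\delta_i^L$. At a leaf this holds because $g_0\ge1$. If $\delta_i^L=1+\delta_j^L$ for a child $j$, it follows from $z_i\ge z(h(g_j))\ge z_j-\sigma$.

In the remaining case, $i$ has two children $j$ with $\delta_j^L\le L-1$. Each satisfies $z(h(g_j))\ge1/2-\sigma L\ge1/3$, that is, $h(g_j)\ge1/2$. Hence $g_i\ge1$, which completes the induction.

Some agent on level $\delta_r^L$ has reduced height zero, and therefore ratio at least one. The upper bound follows from (8) and Proposition 1.

*Lower bound.* Let $L=L_+$. Since $z$ is subadditive, (12) gives, for every non-leaf agent,
$$
z_i\le\sum_{j\in\mathcal C_i}\frac{z_j^2}{z_j+\sigma}. \tag{13}
$$
Call $i$ *informed* if $z_i\ge\zeta:=\sigma/(6b)$. Uninformed children contribute at most $b\zeta^2/\sigma=\zeta/6$ to (13) in total. An informed non-leaf agent $i$ therefore has an informed child. If it has exactly one, say $j$, then (12) and (13) give
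$$
z_i\le z_j-\sigma/3\quad\text{if }z_j\ge\sigma,\qquad z_i\le\tfrac23z_j\quad\text{if }z_j<\sigma .
$$
Along an upward path made of such steps, the value of $z$ starts below one, decreases, and stays at least $\zeta$. There are thus fewer than $3/\sigma$ steps of the first kind, and fewer than $\log_{3/2}(6b)\le3\log(6b)$ of the second. The path has fewer than $L$ edges.

We claim that every informed agent $i$ has $\delta_i^L<L$, and argue by induction from the leaves. Starting at $i$, move to the informed child for as long as there is exactly one. After fewer than $L$ steps we reach a leaf or an agent with at least two informed children. By the induction hypothesis, its reduced height is zero. The reduced height of a parent exceeds that of any child by at most one, so $\delta_i^L<L$.

Now put $k:=\delta_r^L-L$. If $k<0$, the bound is trivial because $T\ge1$. Otherwise every agent on levels $0,\dots,k$ has reduced height at least $L$, and so is neither informed nor a leaf. Let $Z_l$ be the maximum of $bz_i/\sigma$ over level $l$. Then $Z_k\le1/6$, and (13) gives $Z_{l-1}\le Z_l^2$ for $1\le l\le k$. Therefore
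$$
1+\frac1{g_r}=\frac1{z_r}\ge\frac b\sigma\,6^{2^k}.
$$
By Proposition 1, $\log_2\log(T+2)\ge k-O(1)=\delta_r^{L_+}-O(1)$. ∎
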